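# Complete Maneuver Automata for Analytic, Strongly Accessible Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modular framework of Vukosavljev, Kroeze, Schoellig and Broucke, a robot crosses a gridded workspace using finitely many static feedbacks, switched only between boxes. Their main theorem shows that the framework is sound once a suitable maneuver automaton is given. We prove a converse for translation-invariant control-affine systems that are analytic and strongly accessible, have dimension at least two, and have an open convex input set. The benchmark is any sampled-data controller of period $\delta$ that tolerates actuator errors below $\delta$, keeps inputs and internal states in compact sets fixed by $\delta$, and starts at least $\delta$ from the box faces. For any grid and any $\delta,\varepsilon>0$, one finite automaton solves every task on box sequences that such a controller solves, in every environment, within a factor $1+\varepsilon$ of its worst-case time. The automaton is non-Zeno and tolerates small model errors and switching delays. We also characterize exactly which graphs of primitives, each with at most one exit face, can be robustly realized. As a consequence, the minimum number $2p+1$ of primitives for $p$ outputs suffices for driftless systems admitting the zero input, and for systems with a linearly controllable equilibrium. These are existence results.

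## I. Introduction

This paper establishes a converse to the main theorem of the motion planning framework in [1]. There the output space is divided into boxes, and a finite library of *motion primitives* is designed on one box and reused on all the others. A *maneuver automaton* (MA) records which primitives may follow which. The main result [1, Thm. V.1] says that a discrete plan on a well-formed MA solves the reach-avoid problem from an explicit set $\mathcal X_0$ of initial states.

That result is conditional. It does not say that a useful MA exists, and $\mathcal X_0$ may be empty for a solvable problem. Its authors construct an MA for double integrators. They identify the construction for other systems as a difficult problem, and they regard the restriction to boxes and primitives as a source of conservatism [1, Sec. VIII-D].

We show that, for a large class of nonlinear systems, this restriction excludes no robustly solvable task on the boxes. Besides translational symmetry, we assume analytic control-affine dynamics, strong accessibility, an open convex input set, and dimension at least two. We compare MAs with sampled-data controllers that may have unlimited memory, may be discontinuous, and may be tailored to the environment. These controllers must work with a margin $\delta>0$, specified in Definition III.1.

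We make three contributions under these assumptions. First, on any prescribed grid and for each $\delta$, a single MA solves every task that such a controller solves, almost as quickly. This covers reach-avoid and all temporal logic tasks on boxes. Second, a graph of primitives with at most one exit face each is the discrete part of a robust MA if and only if such a controller can obey it online. No extra primitives are needed. Third, we obtain robust MAs of the minimum size $2p+1$ for driftless and for linearly controllable systems.

Section II reviews earlier work. Section III states the problem, and Section IV recalls the framework. Section V contains the main theorems, and Section VI applies them to obtain minimal libraries. Section VII discusses the hypotheses, and Section VIII concludes.

***Notation.*** The componentwise product is $v\circ w$. We put $\Sigma=\{\pm e_1,\dots,\pm e_p\}\subset\mathbb Z^p$. When a hyperplane through $a$ is understood, $D_a(r)$ is its closed disk with center $a$ and radius $r$. Interiors of disks and facets are relative interiors.

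## II. Related Literature

### A. Graph Search and Trajectory Planning

Maneuver automata for symmetric systems originate in [3]. In [4], a tiled graph of open-loop trajectories is shown to be complete for point-to-point problems whose clearance exceeds twice the dispersion of the graph. That result uses a steering function and inexpensive connections to and from the vertices. Strong accessibility does not provide such two-way connections. Our primitives must also reject disturbances over an infinite horizon.

### B. Formal Methods

The closest completeness theorems are those of Liu [5]–[7] and Li and Liu [8], from which we take the idea of completeness relative to a robustness margin. They refine a partition of the whole state space. They assume a margin against disturbances in all state directions or, in one part of [7], local controllability along a solution. Deterministic abstractions are known under incremental stability or stabilizability assumptions [9], [10].

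Here the output grid is never refined, the discrete state changes only between boxes, and the planning problem is a path search. Only an actuator disturbance margin is assumed, while tolerance to disturbances in all directions is obtained. On the other hand, the results in [5]–[8] are algorithmic, need less regularity, and quantify the margin retained. Ours do not subsume them.

### C. Motion Primitives

Sequential composition [11] and funnel libraries [13] certify given feedbacks, as does the hierarchical extension [2] of [1]. LQR-trees [12] have a coverage guarantee for a fixed goal and environment. A recent completeness theorem for policy libraries [14] concerns safety over a finite horizon. We know of no earlier completeness or realization theorem for the automata of [1].

Several of our tools are classical. Lemma V.1 is a form of the existence of nonsingular controls [15]–[17]. Lemma V.4 combines the rank test of [19] with a division into shrinking time intervals, in the spirit of [20]. In Lemma V.6, joining a new trajectory to an already controlled region follows the idea behind patchy feedbacks [18] and LQR-trees [12]. In our case the result must be a single smooth static feedback.

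## III. Problem Statement

Consider the system
$$
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^{\mu}u_if_i(x),\qquad u\in U\subset\mathbb R^\mu. \tag{1}
$$
Its state is $x=(y,z)\in X=\mathbb R^p\times Z\subset\mathbb R^n$, with output $y$ and internal state $z$. The case $n=p$ is allowed.

**Assumption III.1.**

(i) $n\ge2$, the set $Z$ is open, and $U$ is nonempty, open and convex.

(ii) The fields $f_0,\dots,f_\mu$ are real analytic and independent of $y$.

(iii) (Strong accessibility.) The smallest vector space of fields that contains $f_1,\dots,f_\mu$ and is closed under Lie brackets with $f_0,\dots,f_\mu$ spans $\mathbb R^n$ at every state. $\triangleleft$

The assumption holds throughout Sections IV–VI. It is preserved under products of systems, so it covers teams of robots.

Fix box lengths $d_1,\dots,d_p>0$. Let $Y^*=\prod_i[0,d_i]$ and $\Omega=\operatorname{int}Y^*\times Z$. For $l\in\mathbb Z^p$, put $Y_l=Y^*+d\circ l$ and $\bar l=(d\circ l,0)\in\mathbb R^n$. The vectors $\bar l$ form the *lattice*. The *grid* is the union of the boundaries of the boxes. A state is *$\delta$-interior* if its output is at least $\delta$ from the grid.

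A trajectory on $[0,\infty)$ has the *itinerary* $l^0l^1\cdots$ if $l^{k+1}-l^k\in\Sigma$ and there are times $0=t_0<t_1<\cdots$ such that
$$y(t)\in\operatorname{int}Y_{l^k}\quad\text{for }t_k<t<t_{k+1}.$$
Either $t_k\to\infty$, or the sequence is finite and its last interval is unbounded. We call $t_1,t_2,\dots$ the *crossing times*. A *task* is any set of itineraries.

Let $U_\delta$ be the compact set of $u$ with $|u|\le1/\delta$ whose open $\delta$-ball lies in $U$. Define $Z_\delta$ in the same way.

**Definition III.1.** A *$\delta$-controller from $x_0$*, where $x_0$ is $\delta$-interior, chooses $u^j\in U_\delta$ as an arbitrary function of the samples $x(0),\dots,x(j\delta)$. Its trajectories are the solutions of
$$
\dot x=f(x,u^j+w(t)),\qquad j\delta\le t<(j+1)\delta,\qquad x(0)=x_0,
$$
for all measurable $w$ with $|w(t)|<\delta$. They must exist for all time and satisfy $z(t)\in Z_\delta$. The controller *solves* a task $\mathcal T$ if every itinerary of one of its trajectories belongs to $\mathcal T$. $\triangleleft$

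Trajectories without an itinerary are not constrained by the task. Thus a controller that solves a reach-avoid problem on boxes in the usual sense also solves it in this sense.

**Problem III.1.** Given the system, the grid and $\delta$, find one MA that solves every task solved by a $\delta$-controller. Determine also which graphs of primitives can be realized by an MA.

## IV. Modular Framework

### A. Maneuver Automaton

A *feedback* is a $C^\infty$ map $\kappa:\mathbb R^n\to U$ that is constant outside a compact set. Its *orbits* are the solutions of $\dot x=f(x,\kappa(x))$. Since $U$ is convex, feedbacks can be patched by partitions of unity.

We use the MAs of [1] in which each primitive has at most one exit facet.

**Definition IV.1.** A *maneuver graph* $(M,\sigma,E)$ consists of a finite set $M$, labels $\sigma:M\to\Sigma\cup\{0\}$, and edges $E\subset M\times M$. A primitive $m$ has a successor exactly when $\sigma(m)\neq0$. If $\sigma(m)=0$, it is called *holding*.

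An *MA on this graph* assigns to each $m$ a feedback $u_m$ and a bounded invariant $I(m)\subset Y^*\times Z$. If $\sigma(m)\ne0$, it also assigns a nonempty guard $g(m)\subset I(m)$ over the facet in direction $\sigma(m)$. Otherwise $g(m)=\emptyset$. We require:

- **(A1)** If $m$ is holding, $I(m)$ is forward invariant under $u_m$.
- **(A2)** Otherwise, each orbit from $I(m)$ stays in $I(m)$ until it reaches $g(m)$, and the time at which this happens is unique.
- **(A3)** If $(m,m')\in E$, then $g(m)-\overline{\sigma(m)}\subset I(m')\setminus g(m')$. $\triangleleft$

These are conditions (iv)–(vii) of [1, Assumption IV.1], and conditions (i)–(iii) there hold automatically. The closed-loop fields in [1] are globally Lipschitz. Our invariants will be compact, so a cutoff away from them meets this convention without changing any execution.

### B. Product Automaton

A *run* is a sequence $(l^k,m^k)$ with $(m^k,m^{k+1})\in E$ and $l^{k+1}=l^k+\sigma(m^k)$. It is infinite or ends with a holding primitive. It is a run *from $x_0$* if $x_0-\bar l^0\in I(m^0)\cap\Omega$. Its itinerary is $l^0l^1\cdots$. A run through feasible boxes is a run of the product automaton (PA) of [1].

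### C. Robustness

A *$\rho$-execution* of a run from $x_0$ is a solution of
$$
\dot x=f\big(x,u_{m^k}(x-\bar l^k)\big)+e(t),\qquad |e(t)|\le\rho,\qquad x(0)=x_0,
$$
in which $k$ is increased at most $\rho$ time units after the output leaves $\operatorname{int}Y_{l^k}$.

**Definition IV.2.** An MA is *robust* if there are $\rho>0$ and a compact $Z'\subset Z$ such that every $\rho$-execution of every run stays in $\mathbb R^p\times Z'$, has the itinerary of the run, and has crossing times more than $\rho$ apart. $\triangleleft$

In particular, these executions are non-Zeno.

**Lemma IV.1.** *Fix a robust MA and a state $x_0$. For all small $\delta$, sampling its feedbacks turns each run from $x_0$ into a $\delta$-controller all of whose trajectories have the itinerary of the run.*

*Proof.* At each sampling instant, increase $k$ if the output has left $\operatorname{int}Y_{l^k}$, and apply $u_{m^k}(x-\bar l^k)$. For small $\delta$, these inputs lie in $U_\delta$, the state $x_0$ is $\delta$-interior, and $Z'\subset Z_\delta$. On a period starting with $z\in Z'$, holding the input and adding $w$ changes the vector field by $O(\delta)$. Switches are at most $\delta$ late. By induction over periods the trajectory is a $\rho$-execution, and no crossing is missed since $\delta<\rho$. ∎

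## V. Main Results

The first theorem says that one library suffices for all tasks.

**Theorem V.1 (Completeness).** *Let (1) satisfy Assumption III.1, and fix any grid and any $\delta,\varepsilon>0$. There is a robust MA, with an upper bound $\tau(m)>0$ on the unperturbed duration of each non-holding primitive, that has the following property.*

*Whenever a $\delta$-controller from a state $x_0$ solves a task $\mathcal T$, the MA has a run from $x_0$ whose itinerary lies in $\mathcal T$. This itinerary is also that of a trajectory of the controller, whose crossing times satisfy*
$$
\tau(m^0)+\dots+\tau(m^{k-1})\le(1+\varepsilon)\,t_k\qquad\text{for every }k. \tag{2}
$$

With Lemma IV.1, this shows that a task is solved by a $\delta$-controller for some $\delta$ if and only if it is solved by a robust MA. In the setting of [1, Thm. V.1] it reads as follows.

**Corollary V.1.** *Use the MA of Theorem V.1. Let the goal and feasible sets $\mathcal G\subset\mathcal P$ be finite unions of boxes, where no two goal boxes share a facet. Use a shortest-path policy on the PA with costs $\tau$.*

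*Then the set $\mathcal X_0$ of [1, Thm. V.1] contains every state from which a $\delta$-controller solves the reach-avoid problem. If that controller guarantees $y(t)\in\mathcal G$ for $t\ge T$, then the policy, started with a suitable primitive and without perturbation, does so for $t\ge(1+\varepsilon)T$.*

*Proof.* The itinerary in Theorem V.1 uses feasible boxes and eventually only goal boxes. As no two of these share a facet, it is finite, and its last crossing time is at most $T$. The run therefore ends with a holding primitive in a goal box, which is a final PA state of [1]. Each primitive has at most one event, so the shortest-path policy succeeds from every PA state with a path to a final state. The time bound follows from (2). ∎

The second theorem lets the designer prescribe the graph. Fix a maneuver graph, a state $x_0\in\Omega$, and a nonempty set $M^0\subset M$ from which all primitives are reachable. Suppose a $\delta$-controller from $x_0$ receives the primitives of a run as additional input: $m^0$ at time zero, and $m^k$ only at the $k$-th crossing. It *obeys* the graph if, for every run with $l^0=0$ and $m^0\in M^0$, all its trajectories have the itinerary of that run.

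**Theorem V.2 (Realization).** *Under Assumption III.1, the following are equivalent.*

*(a) For some $\delta>0$, a $\delta$-controller from $x_0$ obeys $(M,\sigma,E)$.*

*(b) There is a robust MA on exactly the graph $(M,\sigma,E)$, with $x_0\in\operatorname{int}I(m)$ for all $m\in M^0$.*

The proofs have three steps. We first use the actuator error to force every $\delta$-controller onto one fixed periodic network of trajectories. We then develop tools for replacing trajectories by static feedbacks. Finally, we convert the network into primitives. Lemmas V.1–V.5 are proved in the appendix.

### A. A Network Common to All Controllers

From now on, open-loop controls are piecewise continuous with values in a compact subset of $U$. A trajectory is *regular* if no nonzero solution of the adjoint equation $\dot\lambda=-\lambda\,\partial_xf(x,u)$ satisfies $\lambda f_i(x)\equiv0$ for $i=1,\dots,\mu$. Equivalently, its linearization has a positive definite controllability Gramian.

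An *arc* is a regular trajectory on a compact interval whose control is polynomial in time. A *chain* is a finite concatenation of arcs.

**Lemma V.1.**

*(i) Every nontrivial restriction of an arc is an arc.*

*(ii) For a trajectory on $[0,T]$ with constant control $u$, there are arcs on $[0,T]$ with the same initial state and with controls arbitrarily close to $u$ in the uniform norm.*

*(iii) Given an arc and $\eta>0$, any two states close enough to its endpoints are joined by an arc of the same duration whose control differs from the given one by less than $\eta$.*

**Lemma V.2.** *Fix $\delta>0$. There are a family of chains, called links, and a family of closed balls, both lattice-invariant and finite modulo the lattice, with these properties.*

*(i) The endpoints of links, called nodes, have outputs off the grid. Each link meets the grid finitely often, transversally and in the interiors of facets. Crossings that are not lattice translates of one another occur at states that differ modulo the lattice.*

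*(ii) Each ball has an associated node. Every $\delta$-interior state of the ball is joined to that node by an arc, called a lead-in, whose output stays at least $\delta/2$ from the grid. All lead-ins have the same duration.*

*(iii) There is a rule that chooses $w$ for each sampling period, from the state and input at its start, under which every $\delta$-controller produces a lead-in followed by an infinite sequence of links.*

Part (iii) also applies to controllers that receive primitives as input.

Cut the links at their crossings and translate the resulting *pieces* into $Y^*\times Z$. There are finitely many. A crossing in direction $\sigma$ appears twice: as an *exit port* $b$, and as the corresponding *entry port* $b-\bar\sigma$. All ports are distinct points.

A *source* is an entry port or a $\delta$-interior state of $\Omega$. A *route* is a concatenation of pieces joined at nodes, starting at an entry port or preceded by a lead-in. A *cycle* is a closed concatenation of pieces joined at nodes.

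In each box, a trajectory from Lemma V.2(iii) follows a route from a source. It either reaches an exit port or stays forever. In the second case it repeats a node, so its source has a route to a cycle.

### B. From Trajectories to Static Feedback

Routes may stop, reverse, or cross themselves and one another, which orbits of a feedback cannot do. The next lemma removes this difficulty for one trajectory. We say that a trajectory *follows $\kappa$ near $C$* if $u(t)=\kappa(x(t))$ whenever $x(t)$ is in some fixed neighborhood of $C$.

**Lemma V.3.** *Let $\gamma:[0,T]\to O$ be a trajectory in an open set $O\subset X$ that follows a feedback $\kappa$ near a compact set $C$. For every open $N\ni\gamma(T)$ and $\eta>0$, there is a feedback equal to $\kappa$ near $C$ whose orbit from $\gamma(0)$ reaches $N$ before time $T+\eta$ without leaving $O$.*

This controls only a small, unknown neighborhood of $\gamma(0)$. To concatenate primitives indefinitely, we must steer a disk of fixed size into that neighborhood. It is therefore essential below that $r$ does not depend on $r'$.

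**Lemma V.4.** *Let $\varphi$ be the flow of a feedback $\kappa$. Suppose that $(\theta,\xi)\mapsto\varphi_\theta(\xi)$ embeds $[0,\eta]\times D_a(r_0)$ in $X$ as a flow box $F$, and that its axis $\theta\mapsto\varphi_\theta(a)$ is an arc.*

*There is $r\in(0,r_0)$ such that, for every $r'\in(0,r)$, one can modify $\kappa$ on a compact subset of $\operatorname{int}F$ so that every orbit from $D_a(r)$ traverses $F$ in time at most $2\eta$ and leaves through $\varphi_\eta(D_a(r'))$.*

Holding primitives will not need equilibria. A *trap* of a feedback is a nonempty compact forward invariant set $R$ such that every orbit from $R$ meets $\operatorname{int}R$ at some positive time.

**Lemma V.5.** *Let $O\subset X$ be an open neighborhood of a closed chain. Some feedback has a trap in $O$ whose interior is reachable from the chain within $O$.*

### C. Construction of the Primitives

**Lemma V.6.** *Fix the network and $\varepsilon>0$. There is $r>0$ such that the facet disks of radius $r$ about the ports are disjoint and the following holds for every finite set $A$ of sources. Below, $S$ is the union of the disks $D_a(r)$ for the entry ports in $A$ and of suitable closed balls about the other sources in $A$.*

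*(i) Suppose each $a\in A$ has a route to some member of a set $B$ of exit ports. Then there is a feedback whose orbits from $S$ stay in $\Omega$ at positive times until they exit through $\bigcup_{b\in B}D_b(r/2)$. If $A$ has one element, with a route of duration $T$, they can be made to exit by time $(1+\varepsilon)T$.*

*(ii) Suppose each $a\in A$ has a route to a cycle. Then there is a feedback whose orbits from $S$ stay in $\Omega$ at positive times and enter the interior of one of finitely many traps in $\Omega$.*

*In both cases the closed-loop field points strictly inward on the entry disks and strictly outward on the exit disks.*

*Proof.* **Choice of $r$.** Near a port, the adjacent piece is an arc transversal to the facet. Its control is therefore a smooth function of the normal coordinate. Patching these functions gives a feedback $\kappa_0$ and a compact neighborhood $C$ of the ports such that all routes follow $\kappa_0$ near $C$, while lead-ins and cycles avoid $C$.

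Let $\varphi$ be the flow of $\kappa_0$. For entry ports $a$ and exit ports $b$, put
$$
F_a=\varphi_{[0,\eta]}(D_a(r_0)),\qquad F_b=\varphi_{[-\eta,0]}(D_b(r_0)).
$$
Take $\eta,r_0$ so small that these are disjoint flow boxes in $C$, lie in $\Omega$ apart from the facet disks, and have arcs of the pieces as axes. Require also that $2\eta$ be at most $\varepsilon$ times the shortest duration of a piece. Choose $r<r_0$ so that Lemma V.4 applies to every $F_a$. None of these choices depends on $A$.

**The target.** In case (i), set
$$N=\bigcup_{b\in B}\varphi_{(-\eta,0)}\big(\operatorname{int}D_b(r/2)\big),\qquad K=\emptyset,\qquad\kappa=\kappa_0.$$

In case (ii), choose a reachable cycle for each source. If two chosen cycles meet, discard one, since the other is reachable from it. Repeat until they are disjoint. Apply Lemma V.5 in disjoint neighborhoods whose closures lie in $\Omega\setminus C$. Let $K$ be the union of the traps and $N$ the union of their interiors. Let $\kappa$ equal $\kappa_0$ near $C$ and the corresponding feedback near each trap.

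Say that a feedback *captures* a state if its orbit reaches $N$ within $\Omega$. Captured states form an open set. In both cases, every point of $K$ is captured by $\kappa$ along an orbit segment in $K$.

**Adding the sources.** Put $a'=\varphi_\eta(a)$ for an entry port, and $a'=a$ for any other source. There is a trajectory in $\Omega$ from $a'$ to $N$ that follows $\kappa_0$ near $C$.

Choose a compact neighborhood $K'$ of $K$ consisting of captured states. If the trajectory meets $K'$, replace everything after the first meeting by the $\kappa$-orbit to $N$. The resulting trajectory follows $\kappa$ near $C\cup K$. Lemma V.3 gives a new feedback that equals $\kappa$ near $C\cup K$ and captures $a'$. Rename it $\kappa$, and add the capturing orbit segment to $K$.

Repeating this for all $a\in A$ gives one feedback that captures every $a'$, equals $\kappa_0$ near $C$, and retains the traps.

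**Enlarging the initial sets.** By openness, this feedback captures $\varphi_\eta(D_a(r'))$ for a small $r'$ and each entry port $a\in A$. It also captures small balls, disjoint from $C$, about the other sources. These orbits never subsequently meet any $\operatorname{int}F_a$, because such a flow box can only be entered through its disk on the facet. We may thus apply Lemma V.4 in each $F_a$, $a\in A$, without changing them. The resulting feedback has the required behavior on all of $S$.

For one source in case (i), use Lemma V.3 with tolerance $\eta/2$, ending the route $\eta/2$ before its exit port. Shrinking $r'$ or the ball preserves the strict time bound. Traversing $F_a$ takes at most $2\eta$, and exiting from $N$ takes at most $\eta$. The total is at most $T+2\eta\le(1+\varepsilon)T$. ∎

**Lemma V.7.** *Let $(M,\sigma,E)$ be a maneuver graph, and give each $m$ a nonempty finite set $A(m)$ of sources. Suppose that:*

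- *for holding $m$, each source in $A(m)$ has a route to a cycle;*
- *for other $m$, each source in $A(m)$ has a route to a set $B(m)$ of exit ports in direction $\sigma(m)$;*
- *$B(m)-\overline{\sigma(m)}\subset A(m')$ whenever $(m,m')\in E$.*

*Then the feedbacks of Lemma V.6 define a robust MA on this graph, whose invariants contain the corresponding sets $S(m)$.*

*Proof.* For non-holding $m$, let $I(m)$ be the union of the orbit segments from $S(m)$ up to their exit, and let $g(m)$ be their endpoints. For holding $m$, let $I(m)$ be the union of the traps and the forward orbits from $S(m)$. These sets are compact: exit times are continuous by transversality, and the times to enter the traps are bounded.

Conditions (A1) and (A2) hold by construction. Along an edge, the translated guard lies in the entry disks of the successor. These are disjoint from its exit disks, which gives (A3).

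For robustness, suppose a $\rho$-execution enters a box at a point of an entry disk of its next primitive. During the switching delay, the old field is still transversal. The state therefore moves inward, by $O(\rho)$. After the switch, Gronwall's inequality keeps it within $O(\rho)$ of the unperturbed orbit from the entry point on any bounded time interval.

For a non-holding primitive, the unperturbed segments form a compact family. They are uniformly transversal near their ends and uniformly away from the facets in between. For small $\rho$, the execution thus stays in $\Omega$ until it crosses the prescribed facet, within $r/2+O(\rho)<r$ of a port in $B(m)$. This point is in an entry disk of every successor, so the argument repeats with the same constants. It also applies to the first, partial segment from a state of $I(m^0)\cap\Omega$.

For a holding primitive, the same comparison brings the execution into a trap $R$. By compactness, there is $c>0$ such that each unperturbed orbit from $R$ is at distance at least $c$ from the complement of $R$ at some time in $[c,1/c]$. For small $\rho$, the execution therefore returns to $R$ indefinitely, staying within $O(\rho)$ of it and inside $\Omega$.

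Finally, the speed is bounded, and entry and exit disks are a positive distance apart. This bounds the time between crossings from below. As $M$ is finite, one $\rho$ and one compact $Z'$ serve all primitives. ∎

### D. Proofs of the Theorems

*Proof of Theorem V.1.* Take the network of Lemma V.2. For each entry port $a$ and exit port $b$ joined by a route, choose a route of least duration $T$. Create a primitive by Lemma V.6(i) with $A=\{a\}$ and $B=\{b\}$, and set $\tau=(1+\varepsilon)T$. For each entry port with a route to a cycle, create a holding primitive by Lemma V.6(ii).

Next consider a ball of the network. Its $\delta$-interior states in $\Omega$ form a compact set $Q$, and only finitely many such sets are nonempty. For each exit port reachable from the node of the ball and each $x\in Q$, apply Lemma V.6(i) with $A=\{x\}$. Use the lead-in followed by a shortest continuation. The duration $T$ of this route is independent of $x$, and we again set $\tau=(1+\varepsilon)T$. Finitely many of the resulting balls $S$ cover $Q$, and we keep their primitives. If the node leads to a cycle, do the same with Lemma V.6(ii).

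Join $m$ to $m'$ when the exit port of $m$ corresponds to the entry port of $m'$. Repeatedly delete non-holding primitives without a successor. Lemma V.7 gives a robust MA that depends only on the system, the grid, $\delta$ and $\varepsilon$.

Now let a $\delta$-controller from $x_0$ solve $\mathcal T$, and choose $w$ by Lemma V.2(iii). The resulting trajectory has an itinerary, which must lie in $\mathcal T$. To each completed visit to a box, assign the primitive with the same entry and exit ports. To a final unbounded visit, assign the holding primitive of its entry port. For the first visit, use instead the corresponding primitive whose ball contains $x_0-\bar l^0$.

These primitives form a run from $x_0$, so none of them was deleted. Each was built from a route no longer than the visit it replaces. Summing gives (2). ∎

*Proof of Theorem V.2.* The controller in Lemma IV.1 uses only the primitives already received, so (b) implies (a).

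Assume (a). For every run starting in $M^0$, let the controller act against the rule of Lemma V.2(iii). Modulo the lattice, let $A(m)$ be the set of states at which $m$ is received along any of these trajectories. For non-holding $m$, let $B(m)$ be the set of exit ports at which it ends.

These sets are finite, since each source is $x_0$ or a port. Each $A(m)$ is nonempty because $m$ is reachable from $M^0$. Since the controller obeys the graph, the first two hypotheses of Lemma V.7 hold.

For the third, let $b\in B(m)$ and $(m,m')\in E$. Take a run along which an occurrence of $m$ ends at $b$, and replace its continuation by one beginning with $m'$. The controller learns of the change only at that crossing, so the trajectory is unchanged up to it. Hence $b-\overline{\sigma(m)}\in A(m')$.

Lemma V.7 now gives the MA. For $m\in M^0$ we have $x_0\in A(m)$, so $I(m)$ contains a ball about $x_0$. ∎

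**Remark V.1.** The condition on goal boxes in Corollary V.1 only serves to match the final states of [1]. Theorem V.1 also covers vehicles that must circulate through several goal boxes. More generally, consider an $\omega$-regular task on finitely many boxes, where finite itineraries are padded with their last box. A suitable run is found by the usual search for an accepting cycle in the product of the PA with a Büchi automaton.

## VI. Motion Primitives for Driftless and Linearly Controllable Systems

The *full graph* has one primitive $m_\sigma$ for each $\sigma\in\Sigma\cup\{0\}$, and each non-holding primitive may be followed by any primitive. Its runs trace all sequences of facet-adjacent boxes, so planning with it is ordinary path search on the grid. A library with these $2p+1$ labels is used for double integrators in [1, Sec. VIII-B].

**Theorem VI.1.** *Let (1) satisfy Assumption III.1, fix any grid, and let $x^*\in\Omega$. Suppose that either*

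*(i) $f_0=0$ and $0\in U$, or*

*(ii) $f(x^*,u^*)=0$ for some $u^*\in U$, with controllable linearization.*

*Then there is a robust MA on the full graph with $x^*$ in the interior of every invariant. Moreover, any MA of [1] that solves, by [1, Thm. V.1], the $2p$ problems $\mathcal P=Y_0\cup Y_\sigma$, $\mathcal G=Y_\sigma$, $\sigma\in\Sigma$, from states in $\Omega$ has at least $2p+1$ primitives.*

*Proof.* We claim that there is a closed ball $Q\subset\Omega$ about $x^*$ with the following property. For each $x\in Q$ and $\sigma\in\Sigma\cup\{0\}$, a trajectory of positive duration joins $x$ to $x^*+\bar\sigma$. For $\sigma=0$ it stays in $\Omega$. Otherwise it meets the grid once, transversally in the interior of a facet, with constant control near that time.

In case (i), let $Z_0$ be the component of $Z$ containing $z^*$. By the Chow–Rashevskii theorem, any two states of $\operatorname{int}Y^*\times Z_0$ can be joined within that set. For each output coordinate, some $f_i$ has a nonzero component in that coordinate somewhere over $Z_0$, since otherwise no bracket would have one. A small constant input of suitable sign then gives a short transversal crossing. Join it to $x$ and to $x^*+\bar\sigma$ within the two boxes.

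In case (ii), controllability of the linearization gives a ball $Q$ in which any two states can be joined within $\Omega$. It also makes $f$ a submersion at $(x^*,u^*)$. As $f$ is independent of $y$, for small $s>0$ there is $(z,u)$ near $(z^*,u^*)$ with $f((y,z),u)=(s\sigma,0)$ for all $y$. Steer to $(y^*,z)\in Q$, apply $u$ until reaching $(y^*,z)+\bar\sigma$, and steer to $x^*+\bar\sigma$. This proves the claim.

Each of these controls still ends in $Q+\bar\sigma$, with the same crossings, if the initial state is slightly changed and the control is sampled with a small period $\delta$ and corrupted by errors below $\delta$. By compactness, finitely many controls and one $\delta$ serve all of $Q$. Concatenating them, and repeating those for $\sigma=0$ in order to hold, gives a $\delta$-controller that obeys the full graph with $M^0=M$. Apply Theorem V.2.

For the lower bound, a PA state of [1] requires every event of its primitive to lead to a feasible box. The initial primitive for the problem indexed by $\sigma$ therefore has event set exactly $\{\sigma\}$. A final PA state requires a primitive with no events. These $2p+1$ primitives are distinct. ∎

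Case (i) includes the kinematic unicycle. Case (ii) includes the nonlinear rigid-body quadrocopter near hover, with no reduction to double integrators. In that case strong accessibility holds near the equilibrium, so it can be ensured by shrinking $Z$.

## VII. Discussion

Three examples show that the structural hypotheses cannot simply be omitted. In each, $U$ is the cube $(-2,2)^\mu$.

*Dimension.* For $\dot y=u$ with $n=1$, a $\delta$-controller can shuttle between two boxes, reversing near their centers. No MA can do so. The translated guard of the forward primitive would equal the guard of the backward one, violating (A3).

*Affine inputs.* For $\dot y=u_1(1,u_2)$ in the plane, a $\delta$-controller can shuttle between horizontal neighbors, using $u_2$ to keep $y_2$ near the center. Along a nonconstant orbit of a Lipschitz closed loop, however, $u_1$ cannot vanish. So $y_1$ is strictly monotone, and no primitive can return to the vertical facet through which it entered.

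*Accessibility.* Let $\dot y_1=u$, $\dot y_2=z$ and $\dot z=0$, and fix a small $\delta$. For every $L$, a $\delta$-controller can begin with $L$ crossings in direction $e_1$, provided $z>0$ is small enough. For $L>|M|$, a corresponding run repeats a primitive labelled $e_1$. By (A2) and (A3), the intervening cycle could be repeated forever with $y_2$ bounded. The speed is bounded, so this takes infinite time and contradicts $\dot y_2=z>0$.

We do not claim that analyticity is necessary.

## VIII. Conclusion

Under Assumption III.1, the framework of [1] is complete relative to $\delta$-controllers on every grid, with one robust library for each margin and time tolerance. The robustly realizable maneuver graphs are exactly those that some $\delta$-controller can obey. We have not bounded the library size in Theorem V.1, the feedback gains, or the tolerance $\rho$. Obtaining such bounds and a practical synthesis algorithm remains open.

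## References

[1] M. Vukosavljev, Z. Kroeze, A. P. Schoellig, and M. E. Broucke, "A modular framework for motion planning using safe-by-design motion primitives," arXiv:1905.00495, 2019.

[2] M. Vukosavljev, A. P. Schoellig, and M. E. Broucke, "Hierarchically consistent motion primitives for quadrotor coordination," arXiv:1905.00500, 2019.

[3] E. Frazzoli, M. A. Dahleh, and E. Feron, "Maneuver-based motion planning for nonlinear systems with symmetries," *IEEE Trans. Robotics*, vol. 21, 2005.

[4] L. Jarin-Lipschitz, J. Paulos, R. Bjorkman, and V. Kumar, "Dispersion-minimizing motion primitives for search-based motion planning," arXiv:2103.14603, 2021.

[5] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *Proc. HSCC*, 2017.

[6] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

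[7] J. Liu, "Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability," *Proc. FORMATS*, 2021.

[8] Y. Li and J. Liu, "Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications," arXiv:1802.09082, 2018.

[9] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[10] P. Tabuada, "An approximate simulation approach to symbolic control," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[11] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, 1999.

[12] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *Int. J. Robotics Research*, vol. 29, 2010.

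[13] A. Majumdar and R. Tedrake, "Funnel libraries for real-time robust feedback motion planning," arXiv:1601.04037, 2016.

[14] T. Kim, H. Okamoto, B. Hoxha, G. Fainekos, and D. Panagou, "Policy Library CBF: Finite-horizon safety at runtime via parallel rollouts," arXiv:2605.16588, 2026.

[15] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, vol. 12, 1972.

[16] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, vol. 19, 1992.

[17] J.-M. Coron, "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, vol. 32, 1994.

[18] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[19] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.

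[20] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, 1995.

[21] L. Cesari, *Optimization: Theory and Applications*, Springer, 1983.

## Appendix

*Proof of Lemma V.1.* (i) Along an arc, the functions $\lambda(t)f_i(x(t))$ are analytic. If they vanish on a subinterval, they vanish identically.

(ii) Let $V\subset U$ be an open ball about $u$, so small that all $V$-valued controls give trajectories on $[0,T]$. Consider $V$-valued step controls on intervals $[0,s]$ with $0<s<T$. Choose one minimizing the dimension of the space of adjoint solutions that annihilate $f_1,\dots,f_\mu$.

Suppose this space contains $\lambda\ne0$. By minimality, $\lambda$ continues to annihilate these fields along every $V$-valued step extension ending before $T$. Let $\mathcal S$ be the space of analytic fields annihilated by $\lambda$, from time $s$ on, along all such extensions. It contains $f_1,\dots,f_\mu$. If $h\in\mathcal S$, appending a constant input $v\in V$ and differentiating $\lambda h(x)$ shows that $[f(\cdot,v),h]\in\mathcal S$.

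Since $V$ is open, the fields $f(\cdot,v)$ span $f_0,\dots,f_\mu$. Strong accessibility then forces $\lambda(s)=0$, a contradiction. So the step control is regular, as is its extension by $u$ to $[0,T]$.

The Gramian depends continuously on the initial state and on the control in $L^1$. Approximating in $L^1$ by a $V$-valued polynomial gives the required arc.

(iii) By regularity, the derivative of the endpoint with respect to the control is onto. By density, it is already onto on the span of $n$ polynomial variations. Apply the implicit function theorem, with both endpoints as parameters. The Gramian stays positive definite. ∎

*Proof of Lemma V.2.* Call $(x,u)$ *viable* if $u\in U_\delta$ and the trajectory from $x$ with constant input $u$ stays in $\mathbb R^p\times Z_\delta$ on $[0,\delta]$. The viable pairs form a set that is invariant under all output translations and compact modulo the lattice. A $\delta$-controller only produces viable pairs, because $w$ may vanish on the coming period.

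Fix $s\in(0,\delta)$ so small that the output moves less than $\delta/2$ in time $s$ when $z\in Z_{\delta/2}$ and $|u|\le\delta+1/\delta$.

For each viable $(x,u)$, Lemma V.1(ii) gives an arc $\gamma$ on $[0,\delta]$ from $x$, with control within $\delta/8$ of $u$ and internal state in $\operatorname{int}Z_{\delta/2}$. By parts (i) and (iii) of that lemma, every state in a closed ball about $x$ is joined to $\gamma(s)$ by an arc of duration $s$. We call it a *connector*. We may take its control within $\delta/4$ of $u$ and its internal state in $Z_{\delta/2}$.

By compactness, we can select finitely many such balls $K_i$, inputs $v_i$ and arcs $\gamma_i$ so that every viable pair satisfies
$$
x\in K_i+\bar l,\qquad |u-v_i|<\delta/2\qquad\text{for some }i,l. \tag{3}
$$
Fix the connectors for each $K_i$ and transport them by the lattice. The links are the lattice translates of the arcs $\gamma_i|_{[s,\delta]}$, together with the connectors that start at their terminal points. They are finite in number modulo the lattice.

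Now translate all balls, arcs and connectors by one vector $(c,0)$. Property (3) persists, since viability is invariant. For almost every $c$, the following hold.

- No node has its output on the grid.
- No link meets a grid hyperplane tangentially, by Sard's theorem for each output coordinate.
- No link meets two grid hyperplanes at once, since its projection to each coordinate plane is a null set.

Each link then has finitely many crossings.

At a crossing at time $t$, apply Lemma V.1(iii) on short intervals $[t-\eta,t]$ and $[t,t+\eta]$. This moves the crossing to any nearby state over the same facet and fixes the rest of the link. The change is $C^1$-small on both intervals, so it preserves transversality and creates no other crossing. The states over a facet have dimension $n-1\ge1$. We can thus separate all crossings modulo the lattice, changing controls by less than $\delta/8$. This proves (i).

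The connectors from $\delta$-interior states are the lead-ins, which proves (ii).

For (iii), at each sampling instant choose $i,l$ in (3) by a fixed rule. Let $v(t)$ be the control of the connector followed by the link obtained from $\gamma_i$. Then $|v(t)-u^j|<\delta$, so $w=v-u^j$ is allowed. The first connector is a lead-in, and all later ones are links. ∎

*Proof of Lemma V.3.* If $\gamma(0)\in N$, keep $\kappa$. Otherwise choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes near $C$ and equals one outside a bounded neighborhood in which $\gamma$ follows $\kappa$. Let $U'\subset U$ be compact and convex and contain the control values of $\gamma$. Then $\gamma$ is a trajectory of
$$
\dot x=\tilde f(x,v):=f\big(x,(1-\chi(x))\kappa(x)+\chi(x)v\big),\qquad v\in U',
$$
and this system is affine in $v$.

Choose open sets $O_1\Subset O_2\Subset O$ containing $\gamma$. Cut off $\tilde f$ outside $\overline{O_2}$ so that it is smooth and compactly supported in $x$. Let $\psi\ge0$ be smooth, zero on $\gamma$, and equal to one outside $O_1$. Among trajectories from $\gamma(0)$, with free final time $T'$ and free endpoint, minimize
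$$
\int_0^{T'}\big(1+\alpha|v|^2+\Lambda\psi(x)\big)\,dt+\Lambda|x(T')-\gamma(T)|^2 .
$$
Here $\alpha>0$ is so small that $\gamma$ costs less than $T+\eta$, for every $\Lambda>0$.

We use two standard theorems [21]. Filippov's theorem gives a minimizer, since the dynamics are bounded and affine in $v$, the set $U'$ is compact and convex, the cost is convex in $v$, and the cost bounds $T'$. If $T'>0$, the maximum principle with free endpoint and free time gives a continuous covector $\lambda(t)$ such that, almost everywhere, $v(t)$ minimizes
$$
\lambda(t)\tilde f(x(t),v)+1+\alpha|v|^2+\Lambda\psi(x(t))
$$
over $U'$, with minimum value zero.

The minimizer has $T'<T+\eta$. For large $\Lambda$ it ends in $N$, so $T'>0$. It also stays in $O_2$, since crossing $O_2\setminus O_1$ at bounded speed costs at least a fixed multiple of $\Lambda$.

Its control is the projection onto $U'$ of a continuous function, and hence is continuous. The zero minimum gives $\lambda\dot x\le-1$, so $\dot x$ never vanishes. The curve is injective, because deleting a loop would lower the cost. It is therefore a $C^1$ embedding of $[0,T']$.

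Approximate $v$ uniformly by a smooth $U$-valued control. The new trajectory is $C^1$-close to the old one, so it is still embedded, lies in $O_2$, and ends in $N$. Using a tubular neighborhood, extend its control to a feedback $\hat v(x)$. Then $(1-\chi)\kappa+\chi\hat v$ is the required feedback. ∎

*Proof of Lemma V.4.* Use flow-box coordinates $(\theta,\xi)$, with $\xi\in\mathbb R^{n-1}$ centered at $a$. For $u=\kappa(x)+\omega$, the dynamics take the form
$$
\dot\theta=1+q(\theta,\xi)\omega,\qquad \dot\xi=G(\theta,\xi)\omega .
$$
Substitute $\omega=\nu/(1-q\nu)$. There is $\nu_0>0$ such that $|\nu|\le\nu_0$ ensures $u\in U$ and $\dot\theta\ge1/2$ on $F$. Moreover,
$$
\frac{d\xi}{d\theta}=G(\theta,\xi)\nu. \tag{4}
$$

**A rank condition.** Put $G_0(\theta)=G(\theta,0)$. No row vector $\pi\ne0$ annihilates $G_0$ on an interval. Indeed, $\pi\,d\xi$ solves the closed-loop adjoint equation along the axis. If it annihilated $f_1,\dots,f_\mu$, it would also solve the open-loop adjoint equation, contrary to Lemma V.1(i).

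Consider the span of the columns of all derivatives of $G_0$ at $\theta$. Near a point of $(0,\eta)$ where its dimension is maximal, this span has a smooth basis whose derivatives lie in the span. It is therefore constant there, and so equals $\mathbb R^{n-1}$. Hence, for some integer $\ell$, the derivatives of order at most $\ell$ span $\mathbb R^{n-1}$ throughout a compact interval $J\subset(0,\eta)$.

**Halving on a short interval.** Fix a nonzero smooth function $\beta_0\ge0$ with compact support in $(0,1)$. For $[s,s+h]\subset J$, put
$$
\beta(\theta)=\beta_0\Big(\frac{\theta-s}{h}\Big),\qquad W(\theta)=\int_\theta^{s+h}\beta\,G_0G_0^{\mathsf T}.
$$
For a unit row vector $\pi$, the degree-$\ell$ Taylor polynomial of $t\mapsto\pi G_0(s+ht)$ has a coefficient of norm at least a constant times $h^\ell$. The remainder on $[0,1]$ is $O(h^{\ell+1})$. By equivalence of norms on polynomials of degree at most $\ell$, for small $h$ we obtain
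$$
W(s)\succeq4c_hI,\qquad c_h=c\,h^{2\ell+1},
$$
with $c>0$ independent of $s$ and $h$.

Set $\zeta=(W+c_hI)^{-1}\xi$ and $\nu=-\beta G_0^{\mathsf T}\zeta$. Equation (4) gives
$$
(W+c_hI)\frac{d\zeta}{d\theta}=-\beta\,(G-G_0)G_0^{\mathsf T}\zeta .
$$
Thus, with $L$ independent of $s$ and $h$,
$$
|\xi|\le L|\zeta|,\qquad|\nu|\le L|\zeta|,\qquad \Big|\frac{d\zeta}{d\theta}\Big|\le \frac{L|\zeta|^2}{c_h}.
$$
Choose $c'>0$, independent of $s$ and $h$, so small that $Lc'h\le\log2$ and that $|\zeta|\le2c'c_h$ implies $|\nu|\le\nu_0$ and $|\xi|\le r_0/2$. Multiply $\nu$ by a cutoff equal to one for $|\zeta|\le c'c_h$ and zero for $|\zeta|\ge2c'c_h$. This is an admissible modification with compact support in $\operatorname{int}F$.

If $|\xi(s)|\le c'c_h^2$, then $|\zeta(s)|\le|\xi(s)|/(4c_h)\le c'c_h/4$. While $|\zeta|\le c'c_h$, we have $|d\zeta/d\theta|\le Lc'|\zeta|$. So $|\zeta|$ at most doubles, and the cutoff is inactive. Since $W(s+h)=0$,
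$$
|\xi(s+h)|=c_h|\zeta(s+h)|\le|\xi(s)|/2. \tag{5}
$$

**Iteration.** Take consecutive intervals in $J$ of lengths $h_j=h_1/j^2$, with $h_1$ small. The thresholds $c'c_{h_j}^2$ decay only polynomially in $j$. Hence some $r\in(0,r_0)$ satisfies $2^{1-j}r\le c'c_{h_j}^2$ for all $j\ge1$.

Given $r'$, choose $k$ with $2^{-k}r\le r'$. Apply the modification on the first $k$ intervals, and put $\nu=0$ elsewhere. By (5), every orbit from $D_a(r)$ ends with $|\xi|\le r'$. It takes time at most $2\eta$, since $\dot\theta\ge1/2$. ∎

*Proof of Lemma V.5.* Applying Lemma V.1(iii) to two consecutive short subarcs moves their common point to any nearby position and fixes the rest of the chain. Use this once, if necessary, to make the closed chain $\gamma$ nonconstant. It then has a short subarc on which some linear function has positive derivative.

Use the same operation to move the midpoint of that subarc off the rest of the chain, which is a compact null set because $n\ge2$. The linear function is still strictly increasing on the subarc. A point $b$ just after the midpoint is therefore visited only once per circuit, is interior to an arc, and has nonzero velocity. The modified chain lies in $O$ and meets the original one. Parametrize it on $[0,T]$, starting at $b$.

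There is a feedback $\kappa_0$, with flow $\varphi$, that $\gamma$ follows near a compact neighborhood $C\subset O$ of $b$. Take a transversal disk $D=D_b(r_0)$ and $\eta>0$ so small that $\varphi_{[-\eta,\eta]}(D)$ is a flow box in $C$ whose axis is an arc of $\gamma$, and that $\gamma$ meets $D$ only at $b$. Let $r$ be given by Lemma V.4 for $F=\varphi_{[0,\eta]}(D)$, and put
$$N=\varphi_{(-\eta,0)}\big(\operatorname{int}D_b(r/2)\big).$$

Apply Lemma V.3 to $\gamma|_{[\eta,T-\eta/2]}$ in $O\setminus D$, keeping $\kappa_0$ near $C$. For small $r'$, all orbits from $\varphi_\eta(D_b(r'))$ then reach $N$ without meeting $D$, and hence without entering $\operatorname{int}F$.

Now modify the feedback in $F$ by Lemma V.4. Every orbit from $D_b(r)$ traverses $F$, stays in $O$, and returns through $N$ to $D_b(r/2)$. The return time is continuous by transversality.

Let $R$ be the union of these orbit segments and $\overline N$. It is compact and forward invariant, and each of its orbits meets $N\subset\operatorname{int}R$ at a positive time. So $R$ is a trap. Its interior is reachable from the original chain within $O$, since $\gamma$ passes through $N$. ∎
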